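# The Height of the Trade Tree in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chitra, Angeris, and Evans study the privacy of shuffled trades in a constant function market maker through a *trade tree*, the binary search tree of the trades' partial sums. Their analysis treats it as a random search tree of logarithmic height. We show that it obeys a different universal law. For every vector of $n$ trades, the expected height is $\Omega(\sqrt n)$. If each trade is independently a buy or a sell with equal probability, the height is $\Theta(\sqrt n)$ with a sub-Gaussian tail, and the constants do not depend on the (generic) trade sizes. This follows from a sharp bound at every scale: on average, $O(n/h)$ vertices have a subtree with $h$ or more levels. In particular, the result holds for every random walk with symmetric continuous steps, with no moment assumption. For arbitrary directions, the expected height is within a factor $O(\log n)$ of the expected number of record prices, and this factor can be attained.

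## 1 Introduction

A constant function market maker (CFMM) quotes a price that is determined by its reserves, so its price path reveals the trades made against it. Chitra, Angeris, and Evans [CAE21] proposed hiding trades by *Uniform Random Execution* (URE), which perturbs them, splits the large ones, and executes the pieces in random order. To analyze URE, they insert the partial sums of the shuffled trades into a binary search tree. Their bounds on price impact and privacy are expressed through the height of this tree, which they take to be $\Theta(\log n)$.

That is the height of a search tree whose *keys* arrive in uniformly random order [Dev86, Ree03]. A market maker shuffles the *increments* of the keys, which gives a different random tree. This raises two questions:

- Can any choice of trade sizes make the trade tree balanced?
- If buys and sells are equally likely, how tall can an adversary make the tree by choosing the sizes?

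Search trees have been studied for several non-uniform orders, including Mallows permutations [ABC20], record-biased permutations [Cor21], and permuton samples [CDF24]. Permutations induced by random walks have also been studied (see the survey [BFW26]), but we know of no earlier determination of the height of their search trees.

Two bounds can be read from the literature. First, the successive maxima of a walk form the rightmost path of its tree. By Sparre Andersen's theorem, a walk with symmetric continuous steps has order $\sqrt n$ of them [SA54, MZ08]. Second, every downward path is the union of an increasing and a decreasing subsequence, a comparison used in [CDF24]. With the work of Angel, Balka, and Peres [ABP14], this bounds the height by $n^{1/2+o(1)}$ for centered i.i.d. steps of finite variance. That approach cannot handle general sizes: Pemantle and Peres [PP16] showed that symmetric walks with very heavy tails have increasing subsequences of length at least $n^{0.69}$.

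We show that the height, unlike the longest increasing subsequence, is universal. With random directions it has order exactly $\sqrt n$, whatever the sizes (Claim 4). This removes the $n^{o(1)}$ factor for symmetric continuous steps of finite variance, and it needs neither moments nor independent sizes. The conclusion resembles the height bound for conditioned Galton–Watson trees [ADJ13], although the subtrees of a trade tree are dependent. With fixed directions, we prove a lower bound of order $\sqrt n$ for every trade vector (Claim 3) and determine the expected height up to a logarithm (Claim 5).

The difficulty is that the deepest branch is chosen with hindsight and can lie far from the record prices. We classify each vertex by the size of the empty interval next to it when it is inserted. The main estimate (Claim 2) bounds how many vertices of one class can lie near a given price. It comes from counting the gaps in the range of the walk in two ways.

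## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We assume $n\ge 400$. The bounds on trees in Claims 3–5 extend to all $n\ge2$ by adjusting constants.

### 2.1 Shuffled trades

**Two models.** Fix $\Delta\in\mathbf R^n$ and a uniform permutation $\pi$. With *fixed directions*, the executed trades are $\xi_i=\Delta_{\pi(i)}$. With *random directions*, they are $\xi_i=\varepsilon_i\Delta_{\pi(i)}$ for independent uniform signs $\varepsilon_i$. Put $S_0=0$ and $S_k=\xi_1+\dots+\xi_k$.

With random directions, we require that no nontrivial combination of the $\Delta_i$ with coefficients in $\{-1,0,1\}$ vanishes. Independent continuous noise, such as URE adds, ensures this almost surely. Any walk with i.i.d. symmetric atomless steps is a mixture of such models, as one sees by conditioning on the set of step sizes.

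**Ties.** With fixed directions, $\Delta$ is arbitrary, and a key equal to an earlier key is treated as the larger of the two. This is equivalent to adding a tiny positive constant to every trade. In both models, a further small perturbation changes no comparison. We therefore assume in the general proofs that the $\Delta_i$ are linearly independent over $\mathbf Q$.

### 2.2 Trade trees

**Definition.** The trade tree $T$ is the binary search tree obtained by inserting $S_0,\dots,S_n$ in order. Vertices are named by their times. In a feeless two-asset CFMM with strictly monotone price impact, the price is a strictly monotone function of $S_k$. So $T$ is also the search tree of the prices, up to reflection.

We use the following statistics.

- $H$ is the height of $T$, counted in edges.
- $R^+$ and $R^-$ are the numbers of vertices on the rightmost and leftmost paths. They count record highs and record lows.
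- $D(k)$ is the largest number of vertices on a downward path starting at $k$.
- $W(h)$ is the number of vertices with $D(k)\ge h$.

**Gaps.** Let $\alpha_k^+$ and $\alpha_k^-$ be the distances from $S_k$ to the nearest *earlier* key above and below it, or $\infty$ if there is none. The right subtree of $k$ consists of the later keys in $(S_k,S_k+\alpha_k^+)$. Hence, for $k'$ in that subtree,

$$0<S_{k'}-S_k<\alpha_k^+,\qquad \max(\alpha^+_{k'},\alpha^-_{k'})\le\alpha_k^+. \tag{1}$$

The mirror statement holds for left subtrees.

**Blocks.** For $j<k$, vertex $j$ is an ancestor of $k$ exactly when no key earlier than $j$ lies between $S_j$ and $S_k$. So if we build a tree from one interval of times only, all ancestor relations of $T$ within that interval persist.

Set $m=\lfloor n/400\rfloor$, and let $T_l$ be the tree of $S_0,\dots,S_l$. We divide $\{0,\dots,n\}$ into 400 *blocks* of at most $m+1$ consecutive times. Each block's tree is distributed as $T_l$ for some $l\le m$, and $T_l\subseteq T_m$. It will therefore be enough to prove upper bounds for $T_m$.

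## 3 Problem Construction

Two examples show how much the tree depends on the sizes. If all trades have size about 1, consecutive records are close together, and each subtree hanging from an outer path is confined to a short interval. If $\Delta_i=4^i$, each large trade moves the walk to an unvisited region, where it builds a new tall subtree. Our argument has to cover both cases and every mixture of scales, so it measures an interval by how often the walk leaves a gap of that length.

### 3.1 Counting Patterns

A *word* is a finite sequence of reals, and $\xi(j,k]$ denotes the word $(\xi_{j+1},\dots,\xi_k)$. Let $P$ be a set of words that contains the empty word and is closed under taking suffixes. For $b\in(0,\infty]$, let $P^b$ be the set of words in $P$ whose sum lies in $(-b,b)$. We call any such $P^b$ a *pattern*. The *weight* of a pattern $Q$ is

$$z(Q)=\sum_{k=0}^m\mathbf{Prob}[\xi(0,k]\in Q]\ \ge 1.$$

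For sets of words $Q_1,\dots,Q_p$, let $N(Q_1,\dots,Q_p)$ count the tuples $0=k_0\le k_1\le\dots\le k_p\le 3m$ with $\xi(k_{i-1},k_i]\in Q_i$ for all $i$. In Appendix B we show that these counts factor, up to constants, as they would for independent trades.

**Claim 1** (Patterns factor)**.** *In either model, for all $p\ge1$ and all patterns $Q_1,\dots,Q_p$,*

$$\mathbf E\,N(Q_1,\dots,Q_p)\le C^p\prod_i z(Q_i).$$

*For $p\in\{2,3\}$, also $\mathbf E\,N(Q_1,\dots,Q_p)\ge\frac12\prod_i z(Q_i)$.*

### 3.2 Gaps in the Price Range

Let $a\in(0,\infty]$, and consider a word with partial sums $0=s_0,\dots,s_k$. It belongs to $U_a$ if no $s_j$ lies in $(s_k,s_k+a)$. It belongs to $V_a$ if no $s_j$ lies in $(s_k-a,s_k)$. Both sets are closed under taking suffixes, as are their union and intersection. Their weights are

$$u_a=z(U_a)=\mathbf E\,\#\{k\le m:\alpha_k^+\ge a\},\qquad v_a=z(V_a)=\mathbf E\,\#\{k\le m:\alpha_k^-\ge a\}.$$

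In particular, $u_\infty$ and $v_\infty$ are the expected numbers of record highs and lows up to time $m$.

**Claim 2** (Local gap estimate)**.** *In either model, $u_\infty v_\infty\asymp m$. Moreover, for all $0<a\le b\le\infty$,*

$$z(U_a^b)\le C\,\frac{m\,u_a}{u_b\,v_b}. \tag{2}$$

The first assertion is a version of the classical Wiener–Hopf factorization for sampling without replacement. Inequality (2) is analogous to the inverse relation between capacity and Green's function. The range of the walk has about $u_bv_b/m$ clusters at resolution $b$. Each time the walk starts one, it gets a fresh opportunity to leave gaps of length $a$ nearby. The total number of such gaps limits what one opportunity can yield. The proof is in Appendix C.

### 3.3 The Height of the Tree

The answer to our first question is no.

**Claim 3** (Trade trees are never balanced)**.** *In either model, for every $\Delta$ and every integer $t\ge1$,*

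$$\mathbf{Prob}[H<t]\le\mathbf{Prob}[\max(R^+,R^-)\le t]\le Ct/\sqrt n.$$

*In particular, $\mathbf E H\ge c\sqrt n$.*

For random directions, this is a consequence of classical record theory. The proof in Appendix D also covers every fixed trade vector. Our main result answers the second question.

**Claim 4** (Universal square-root law)**.** *With random directions, for every $\Delta$ and every $h>0$,*

$$\mathbf E\,W(h)\le Cn/h. \tag{3}$$

*Moreover:*

1. *$\mathbf E H\asymp\sqrt n$, and $\mathbf{Prob}[H\ge t]\le 2e^{-ct^2/n}$ for all $t\ge0$.*
2. *The expected sum of the depths of all vertices is $\asymp n^{3/2}$.*
3. *For each integer $h\ge1$, the expected number of balls of radius $2h$ needed to cover $T$ is at most $1+Cn/h^2$.*
4. *Bound (3) is sharp at all scales at once. If $\Delta_i=4^i$, then $\mathbf E\,W(h)\ge cn/h$ for all integers $1\le h\le c\sqrt n$.*

Part 2 says that Quicksort, with first-element pivots and order-preserving partitions, makes $\Theta(n^{3/2})$ comparisons on average on every symmetric continuous random walk.

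We sketch the proof here and give it in full in Appendix E. Sort the vertices into levels by their larger gap, so that level $i$ contains $O(x_i)$ vertices on average, where $x_i\asymp2^i\sqrt n$. Levels never decrease along a downward path. Symmetry gives $u_a=v_a$, and Claims 1 and 2 then show that the subtree of a level-$i$ vertex has height $O(n/x_i)$, in the sense of third moments. So the vertices counted by $W(h)$ come mostly from levels with $x_i\le n/h$.

## 4 Worst-Case Bounds for Fixed Directions

### 4.1 Height and Record Prices

When directions are fixed, the height can be as large as $n$. It is still governed by the expected number of record prices, $s(\Delta)=\mathbf E[R^++R^-]$.

**Claim 5** (Records determine the height up to a logarithm)**.** *With fixed directions, for every $\Delta$,*

$$\tfrac14\,s(\Delta)\le\mathbf E H\le C\,s(\Delta)\log n.$$

*Both bounds are attained up to constants. In particular, there are vectors with $s(\Delta)\asymp\sqrt n$ and $\mathbf E H\asymp\sqrt n\log n$.*

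The proof is in Appendix F. The last example shows that Claim 4 is not just a statement about records: both outer paths can have length of order $\sqrt n$ while an interior branch is longer by a factor of $\log n$.

### 4.2 Consequences for Uniform Random Execution

URE adds noise and splits trades before it shuffles them. These steps only change $\Delta$ and increase $n$, so Claim 3 applies conditionally on their outcome. The resulting tree has height $O(\log n)$ with probability $O(\log n/\sqrt n)$.

Three variants of the tree appear in [CAE21], and the lower bound reaches each of them.

- Their Appendix H omits $S_0$. Given the first trade, this is our tree for the other $n-1$ trades.
- Their Appendix B moves a random price to the root. The record highs on each side of that price still lie on a common path, as do the record lows. The bound loses only a constant factor.
- Their §3.2 uses increments $\Delta_{\pi(j)}-\lambda\Delta_j$, where $\lambda$ is a ratio of curvatures. If the original listing of the trades is itself uniformly random, these increments are exchangeable, and Claim 3 applies given their multiset. So the logarithmic estimate fails for most listings of any set of trades.

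The privacy argument in [CAE21, Claims 2 and 3] passes through logarithmic height, so it needs a different justification. Our results do not decide whether URE is private.

## 5 Conclusion

Shuffling trades never produces a balanced search tree. With random directions, the height has order $\sqrt n$ for all trade sizes, and geometrically spaced sizes maximize the number of tall subtrees at every scale, up to a constant. With fixed directions, the expected height exceeds the expected number of record prices by at most a logarithmic factor. We have not optimized the constants, which are large. We have also not treated fees, under which the price is no longer a function of the partial sum alone.

## A Results on Shuffling

We use three known facts. A random variable *depends on* a set $I$ of positions if it is a function of the labels $\pi(i)$ and signs $\varepsilon_i$ for $i\in I$.

**Restarting** (see [Kal05])**.** If $\sigma\le n-m$ is a stopping time, then $\xi(\sigma,\sigma+m]$ has the law of $\xi(0,m]$. Indeed, given the trades up to time $\sigma$, the next $m$ trades have the same conditional law as the last $m$.

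**Theorem 1** ([Lov79])**.** *Let $2r<n$. The operator that averages a function on $r$-subsets of $[n]$ over all $r$-subsets disjoint from a given one has eigenvalues $(-1)^i\binom{n-r-i}{r-i}/\binom{n-r}{r}$, for $0\le i\le r$. Its norm on mean-zero functions is $r/(n-r)$.*

Let $I,I'$ be disjoint sets of at most $2m$ positions. Let $F$ depend on $I$, and let $\mathcal G$ be generated by the labels and signs in $I'$. Enlarge both sets to size $r=2m$ and average over orders and signs. Theorem 1 then gives

$$\|\mathbf E[F\mid\mathcal G]-\mathbf EF\|_2\le\rho\|F\|_2,\qquad\rho=1/199. \tag{4}$$

The variable $\mathbf E[F\mid\mathcal G]$ is a function of the set $\pi(I')$. It can therefore also be regarded as depending on the complement of $I'$.

**Theorem 2** ([CLL06] for single positions, [BCLM09] for sets)**.** *If $F_1,\dots,F_p$ depend on pairwise disjoint sets of positions, then $\mathbf E\prod_i|F_i|\le\prod_i\|F_i\|_2$.*

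We recall the semigroup proof. By averaging $|F_i|$ over signs and approximating, we may assume that each $F_i$ is a positive function of $\pi$. Let $\mathcal LF(\pi)=\sum_\tau(F(\pi\tau)-F(\pi))$, summed over transpositions. The sum is unchanged if $\pi\tau$ is replaced by $\tau\pi$. Hence $G_i=e^{t\mathcal L}(F_i^2)$ depends on the same positions as $F_i$.

Put $\Phi=\prod_i\sqrt{G_i}$ and $r_{i,\tau}=G_i(\pi\tau)/G_i(\pi)$. For each $\tau$, at most two of these ratios differ from 1. The AM–GM inequality gives

$$\partial_t\Phi=\Phi\sum_\tau\sum_i\frac{r_{i,\tau}-1}{2}\ \ge\ \Phi\sum_\tau\Big(\prod_i\sqrt{r_{i,\tau}}-1\Big)=\mathcal L\Phi.$$

So $\mathbf E\Phi$ is nondecreasing in $t$. Comparing $t=0$ with $t\to\infty$ proves the theorem.

## B Proof of Claim 1

Let $Z_L(Q)$ count the $k\in\{0,\dots,L\}$ with $\xi(0,k]\in Q$. If $L_1+\dots+L_p\le n$, exchangeability gives

$$\sum_{\ell_1\le L_1,\dots,\ell_p\le L_p}\mathbf{Prob}\big[\text{successive segments of lengths }\ell_i\text{ lie in }Q_i\big]=\mathbf E\prod_iZ^{(i)}_{L_i}(Q_i). \tag{5}$$

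Here the counts $Z^{(i)}_{L_i}$ are read on disjoint intervals of $L_i$ positions.

**Covering.** Fix a pattern $P^b$, and write $Z=Z_m(P^b)$ and $z=\mathbf EZ$. Let $K$ be a half-open interval of length $b$, with $K=\mathbf R$ if $b=\infty$. For $s\in\{0,m,2m\}$, consider the times $k\in[s,s+m]$ with $\xi(0,k]\in P$ and $S_k\in K$.

Let $\sigma$ be the first visit to $K$ during $[s,s+m]$, or $s+m$ if there is none. Each time $k$ under consideration has $\xi(\sigma,k]\in P^b$. By restarting, the number of these times is at most a variable with the law of $Z$. Four such intervals $K$ cover $(-2b,2b)$, and two cover $(-b,b)$. Therefore

$$\|Z_m(P^{2b})\|_q\le4\|Z\|_q\quad(q=1,2),\qquad\|Z_{3m}(P^b)\|_2\le6\|Z\|_2. \tag{6}$$

**Second moment.** If $j\le k$ are both counted by $Z$, then $\xi(j,k]\in P^{2b}$. By (5), (4), and (6),

$$\mathbf EZ^2\le2\,\mathbf E\big[Z_m^{(1)}(P^b)Z_m^{(2)}(P^{2b})\big]\le8z^2+8\rho\,\mathbf EZ^2.$$

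Thus every pattern $Q$ satisfies

$$\|Z_m(Q)\|_2\le3z(Q),\qquad\|Z_{3m}(Q)\|_2\le18z(Q). \tag{7}$$

**Upper bound.** Put $\theta=3m/p$. Given segment lengths with $\sum\ell_i\le3m$, set $c_i=\lceil\ell_i/\theta\rceil$ and $L_i=\lfloor c_i\theta\rfloor$. Then $\ell_i\le L_i\le3m$, $\sum c_i\le2p$, and $\sum L_i\le6m\le n$.

At most $\binom{3p}{p}\le8^p$ vectors $(c_i)$ arise. By (5), Theorem 2, and (7), each contributes at most $18^p\prod z(Q_i)$ to $\mathbf EN$.

**Lower bound.** Write $Z_i=Z_m^{(i)}(Q_i)$ and $z_i=z(Q_i)$. For $p\le3$, equation (5) gives $\mathbf EN\ge\mathbf E\prod Z_i$. By (4) and (7), $\mathbf E[Z_iZ_j]\ge(1-9\rho)z_iz_j$ for $i\ne j$. This settles $p=2$.

For $p=3$, let $F$ be the conditional expectation of $Z_1-z_1$ given the second and third intervals. Then $\|F\|_2\le3\rho z_1$, and $F$ depends on the complement of those two intervals. Theorem 2 gives $|\mathbf E[FZ_2Z_3]|\le27\rho z_1z_2z_3$. Hence

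$$\mathbf E[Z_1Z_2Z_3]=z_1\mathbf E[Z_2Z_3]+\mathbf E[FZ_2Z_3]\ge(1-36\rho)z_1z_2z_3\ge\tfrac12z_1z_2z_3.\qquad\square$$

## C Proof of Claim 2

Let $A_a$ be the set of words with no partial sum in $(0,a)$. These are exactly the reversals of the words in $V_a$. Reversing a segment preserves the law of $\xi$, so replacing $V_a$ by $A_a$ does not change any $\mathbf EN$.

**Counting clusters.** Sort $S_0,\dots,S_l$ and cut the list at each gap of length at least $a$. Let $G_a(l)$ be the number of resulting clusters. The key $S_k$ is the top of its cluster exactly when $\xi(0,k]\in U_a$ and $\xi(k,l]\in A_a$. By Claim 1,

$$\sum_{l=0}^{3m}\mathbf E\,G_a(l)=\mathbf E\,N(U_a,A_a)\asymp u_av_a. \tag{8}$$

Since $G_\infty(l)=1$, this proves $u_\infty v_\infty\asymp m$.

**Isolated times.** Let $F_b=U_b\cap V_b$ and $f=z(F_b)$. Call a time $t$ *isolated* if $\xi(0,t]\in F_b$. This means that $K_t=(S_t-b,S_t+b)$ contains no earlier key. Let $I=N(F_b)$ be the number of isolated times up to $3m$, so that $\mathbf EI\le Cf$.

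The earliest key in each cluster at resolution $b$ is isolated. Thus $G_b(l)\le I$ for $l\le3m$, and (8) gives

$$u_bv_b\le Cmf. \tag{9}$$

**Counting gaps near isolated times.** Fix $l\le3m$ and an isolated $t\le l$. Consider the times $k\in[t,l]$ with

$$\xi(t,k]\in U_a^b\quad\text{and}\quad\xi(k,l]\in A_a.$$

For each of them, $S_k\in K_t$, and $(S_k,S_k+a)$ contains none of $S_t,\dots,S_l$.

If there are any such times, discard the one with the largest key, say $k^*$. Every remaining $k$ has $S_k+a\le S_{k^*}$. So $(S_k,S_k+a)\subseteq K_t$, and this interval contains no key from before time $t$ either. Hence $S_k$ is the top of a cluster counted by $G_a(l)$.

Isolated keys are at distance at least $b$ from one another, so a point lies in at most two of the intervals $K_t$. For our fixed $l$, the total number of pairs $(t,k)$, including discarded ones, is therefore at most $2G_a(l)+I$. Summing over $l$ gives

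$$N(F_b,U_a^b,A_a)\le2N(U_a,A_a)+(3m+1)I.$$

Take expectations and apply both parts of Claim 1:

$$f\,z(U_a^b)\,v_a\le C(u_av_a+mf).$$

Together with (9), this yields

$$z(U_a^b)\le C\Big(\frac{u_a}{f}+\frac m{v_a}\Big)\le C\Big(\frac{mu_a}{u_bv_b}+\frac m{v_a}\Big).$$

Since $u_a\ge u_b$ and $v_a\ge v_b$, the second term is at most the first. $\square$

## D Proof of Claim 3

By Claim 2, $\min(u_\infty,v_\infty)\le C\sqrt m$. By reflection, we may assume $v_\infty\le C\sqrt m$. Let $\tau$ be the first time with $S_\tau>0$. The event $\tau>k$ says that $\xi(0,k]\in A_\infty$, so $\mathbf E\min(\tau,m)\le v_\infty$.

Let $\sigma_0=0$. Let $\sigma_j$ be the time of the $j$th record high after time 0, or $m$ if that record has not occurred by time $m$. Restarting at $\sigma_j$ gives $\mathbf E[\sigma_{j+1}-\sigma_j]\le v_\infty$. If $R^+\le t$, then $\sigma_t=m$. By Markov's inequality,

$$\mathbf{Prob}[R^+\le t]\le tv_\infty/m\le Ct/\sqrt n.$$

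Finally, $H<t$ implies $\max(R^+,R^-)\le t$. $\square$

## E Proof of Claim 4

**Levels.** This construction applies to both models. The function $a\mapsto u_a$ is a nonincreasing step function, equal to $m+1$ for small $a$ and to $u_\infty$ for large $a$.

Its jumps are at most 1. Indeed, a finite gap $\alpha_k^+$ equals $-(\xi_{j+1}+\dots+\xi_k)$ for some $j<k$. By linear independence, no two vertices of one tree have the same finite upper gap.

Put $x_j=2^ju_\infty$, and let $J\ge1$ be least with $x_J\ge m+1$. Set $a_0=\infty$. For $0<j<J$, choose $a_j$ with $x_j\le u_{a_j}<x_j+1$. Choose $a_J>0$ smaller than $a_{J-1}$ and every possible gap. Then the $a_j$ decrease, $x_j/2\le u_{a_j}\le2x_j$, and $J\le C\log n$. Claim 2 gives

$$z\big(U_{a_{j+1}}^{a_i}\big)\le C\,2^{j-i}\,\frac{m}{v_{a_i}}\qquad(0\le i\le j<J). \tag{10}$$

The *level* of a gap $\alpha$ is the least $j\ge0$ with $\alpha\ge a_{j+1}$. A gap of level $j$ satisfies $a_{j+1}\le\alpha\le a_j$.

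**The bound for $T_m$.** From here on, directions are random. Put $X_a=U_a\cup V_a$. Reflection gives $u_a=v_a$ and $z(U_a^b)=z(V_a^b)$, so

$$z(X_{a_{i+1}})\le Cx_i,\qquad z\big(X_{a_{j+1}}^{a_i}\big)\le C2^{j-i}m/x_i. \tag{11}$$

Give vertex $k$ of $T_m$ the level of $\max(\alpha_k^+,\alpha_k^-)$. Let $\Lambda_i$ be the set of vertices of level $i$, so that $\mathbf E|\Lambda_i|\le Cx_i$. By (1), levels never decrease along a downward path. Also, every descendant of a vertex $k\in\Lambda_i$ has its key in $(S_k-a_i,S_k+a_i)$.

Write $D_m$ and $W_m$ for the statistics of $T_m$. For $k\in\Lambda_i$ and $j\ge i$, let $L_j(k)$ be the largest number of level-$j$ vertices on a downward path from $k$ in $T_m$. Then $D_m(k)\le\sum_{j\ge i}L_j(k)$.

A path attaining $L_j(k)$ contains at least $L_j(k)^3/6$ triples $k_1\le k_2\le k_3$ of level-$j$ vertices. Each resulting tuple $(k,k_1,k_2,k_3)$ is counted by

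$$N\big(X_{a_{i+1}},\ X_{a_{j+1}}^{a_i},\ X_{a_{j+1}}^{a_j},\ X_{a_{j+1}}^{a_j}\big).$$

By Claim 1 and (11),

$$\mathbf E\sum_{k\in\Lambda_i}L_j(k)^3\le C\,x_i\cdot\frac{2^{j-i}m}{x_i}\cdot\Big(\frac m{x_j}\Big)^2=C\,2^{-(j-i)}\,\frac{m^3}{x_i^2}.$$

The cube roots of these bounds form a geometric series in $j$. Minkowski's inequality therefore gives

$$\mathbf E\sum_{k\in\Lambda_i}D_m(k)^3\le Cm^3/x_i^2.$$

For levels with $x_i\le m/h$, we count every vertex. For the other levels, we use Markov's inequality. This gives

$$\mathbf E\,W_m(h)\le C\sum_{x_i\le m/h}x_i+C\sum_{x_i>m/h}\frac{m^3}{x_i^2h^3}\le\frac{Cm}h. \tag{12}$$

**The bound for $T$.** Join each non-leaf vertex of $T$ to one child with the largest value of $D$. This partitions $T$ into downward paths. Every vertex counted by $W(h)$ lies on one of these paths with $\ell\ge h$ vertices.

The vertices of such a path that lie in one block remain ancestors of one another in that block's tree. So at most $h/800$ of them have $D<h/800$ in the block's tree. Over the 400 blocks, at least $\ell-h/2\ge\ell/2$ vertices of the path have $D\ge h/800$ in their own block's tree. Hence

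$$\mathbf E\,W(h)\le800\,\mathbf E\,W_m(h/800),$$

and (12) proves (3).

**Part 1.** If $H\ge r$ for an integer $r\ge1$, then $W(r/2)\ge r/2$. So there is a constant $C_0\ge1$ such that, for any number $n$ of trades,

$$\mathbf{Prob}[H\ge r]\le C_0n/r^2. \tag{13}$$

With Claim 3, this gives $\mathbf EH\asymp\sqrt n$.

To improve the tail, we use subadditivity at stopping times, as [PP16] do for increasing subsequences. Let $C_1=128C_0$. We may assume $t\le n$ and $t^2\ge4C_1n$, since otherwise the bound is trivial for small $c$. Set $r=\lceil C_1n/t\rceil$ and $q=\lfloor t/(2r)\rfloor$. Then

$$q\ge1,\qquad q\ge\frac t{4r}\ge\frac{t^2}{8C_1n},\qquad qr^2\ge\frac{C_1n}4.$$

Divide time into stages. Each stage starts a new tree at the current key and ends when that tree reaches height $r$. A downward path of $T$ has at most $r+1\le2r$ vertices in each stage. So $H\ge t$ forces the first $q$ stages to end by time $n$, and at least $q/2$ of them must take at most $2n/q$ steps.

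Condition on the past at the start of a stage, and on the set of labels in the next $\lfloor2n/q\rfloor$ positions (or in all remaining positions, if there are fewer). These trades follow the random-direction model. By (13), the stage ends within $2n/q$ steps with conditional probability at most $2C_0n/(qr^2)\le1/16$. A union bound over subsets of the stages gives

$$\mathbf{Prob}[H\ge t]\le2^q\,16^{-q/2}=2^{-q}\le e^{-ct^2/n}.$$

**Part 2.** The sum of the depths is at most $nH$. Conversely, a record high is an ancestor of every later key above it. Given the past, each later key is above it with probability $1/2$. So the expected sum is at least $u_\infty(n-m)/2$. By Claim 2 and symmetry, $u_\infty\asymp\sqrt n$.

**Part 3.** Group the vertices with $D\ge h$ by depth modulo $h$. Take a smallest of the $h$ groups, together with the root. This set has at most $1+W(h)/h$ elements. A vertex of depth at least $2h$ has ancestors at distances $h,\dots,2h-1$. They all have $D\ge h$, and one of them is in the chosen group. Every other vertex is within distance $2h$ of the root.

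**Part 4.** Let $\Delta_i=4^i$. We split at the largest trades, as in [PP16]. By Claim 3, there is an integer $L\asymp h^2$ such that any trade tree with at least $L$ trades has height at least $2h$ with probability at least $1/2$. For $h\le c\sqrt n$ we have $L\le n$. Put $q=\lfloor n/(4L)\rfloor$.

The $q$ largest trades cut the keys into $q+1$ stretches of consecutive times. Keys in the same stretch differ by less than $\frac13 4^{n-q+1}$, and keys in different stretches differ by more than $\frac23 4^{n-q+1}$. So no outside key lies between two keys of a stretch. Every ancestor relation in a stretch's own tree therefore holds in $T$.

The lengths of the stretches are exchangeable, and the first contains at least $L$ trades with probability at least $1-qL/n\ge3/4$. Thus each stretch contributes at least $h$ vertices to $W(h)$ with probability at least $3/8$. It follows that

$$\mathbf E\,W(h)\ge\tfrac38(q+1)h\ge cn/h.\qquad\square$$

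## F Proof of Claim 5

**Lower bound.** We have $R^++R^-\le2H+2\le4H$. If all trades are positive, then $H=n$ and $s(\Delta)=n+2$, so this bound is attained up to a constant.

**Upper bound.** Let $Y$ be the largest number of right turns on a downward path of $T_m$. Use the levels of Appendix E, but now give vertex $k$ the level of $\alpha_k^+$.

Choose $J$ vertices $k_1<\dots<k_J$ at which one path turns right. By (1), their levels satisfy $j_1\le\dots\le j_J$. With $j_0=0$, the tuple $(k_1,\dots,k_J)$ is counted by $N(Q_1,\dots,Q_J)$, where

$$Q_r=U_{a_{j_r+1}}^{\,a_{j_{r-1}}}.$$

For every $i$, Claim 2 gives $m/v_{a_i}\le m/v_\infty\le Cu_\infty$. So (10) yields $z(Q_r)\le C2^{j_r-j_{r-1}}u_\infty$. The powers of 2 multiply to at most $2^J$, and there are at most $4^J$ nondecreasing sequences of levels. By Claim 1,

$$\mathbf E\binom YJ\le(Cu_\infty)^J.$$

Since $Y^J\le J^J\big(1+\binom YJ\big)$, we obtain $\mathbf EY\le CJu_\infty$. By reflection, the largest number of left turns has mean at most $Cv_\infty\log n$. Summing over the 400 blocks gives

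$$\mathbf EH\le C(u_\infty+v_\infty)\log n\le C\,s(\Delta)\log n.$$

**The logarithm is needed.** Let $q=\lceil\sqrt n\rceil$ trades equal $-2n$, and let the others equal 1. The keys form $q+1$ increasing runs, each lying entirely below the previous one. Hence $R^-=q+1$ and $\mathbf ER^+=1+(n-q)/(q+1)$, so $s(\Delta)\asymp\sqrt n$. Within a run, each key is an ancestor of the next.

Let $L=\lfloor\frac14\sqrt n\ln n\rfloor$, and take $\lfloor n/L\rfloor$ disjoint windows of $L$ positions. Each window contains no negative trade with probability

$$\prod_{i=0}^{q-1}\Big(1-\frac L{n-i}\Big)=n^{-1/4+o(1)}.$$

These events are pairwise negatively correlated, because $1-2x\le(1-x)^2$. The expected number that occur is $n^{1/4+o(1)}$. By Chebyshev's inequality, at least one occurs with probability tending to 1, and then $H\ge L$. Together with the upper bound, this gives $\mathbf EH\asymp\sqrt n\log n$. $\square$
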